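\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Designing Competitive Controllers for Lipschitz Nonlinear Systems with Sharp Cost Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare causal controllers for nonlinear systems with the best input sequence chosen with knowledge of all disturbances, under a positive definite quadratic cost. For a linear system in feedback with a Lipschitz nonlinearity, with any actuation, we give a semidefinite program with value $\gamma^\star$. When it is feasible, it yields a controller within a factor arbitrarily close to $1+\gamma^\star$ of this nonconvex optimum. We prove two matching worst-case lower bounds over time-varying nonlinearities. If the drift ranges over a nondegenerate Lipschitz ball centered at zero and the input enters linearly, no causal controller does better, even with the dynamics known in advance. If the linear part is controllable, a controller that can only evaluate the current nonlinearity needs exponentially many evaluations to do better in high dimension. For fully actuated systems with scalar cost weights, an optimal controller is explicit: on polynomial dynamics it cancels the fraction $1-\beta^j$ of the terms of degree $j$. For tracking, it has the best possible ratio on every individual scalar or gradient plant.
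\end{abstract}

\section{Introduction}
A controller for a nonlinear system has to decide how much of the nonlinearity to cancel. Feedback linearization cancels all of it, and can spend large inputs removing terms that were helping \citep{freeman}. System level synthesis (SLS) \citep{anderson,ho} offers a finer choice. For fully actuated polynomial systems, \citet{conger1} cancel a separate fraction of each monomial. \citet{conger2} apply this design to Taylor approximations of smooth dynamics, train a neural network to choose the fractions, and observe a lower cost than feedback linearization in simulation.

This leaves open how far such a controller is from the best possible use of the nonlinearity. The question is difficult because the best use is the solution of a nonconvex problem. We study its strongest form, in which the benchmark also knows every future disturbance. The worst ratio between the cost of a controller and this benchmark is its \emph{competitive ratio}. A bound on the ratio limits what any other controller can gain, however it is parameterized or trained. The optimal ratio is known for linear systems \citep{goelhassibi,sabag}, and we determine it for several classes of nonlinear systems.

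\subsection{Contributions}
Our main results concern the dynamics $x_{t+1}=Ax_t+Bu_t+F\phi_t(Cx_t+Du_t)+w_t$ with $1$-Lipschitz maps $\phi_t$. The system may be underactuated, and the nonlinearity need not be matched or affine in the input. We give a semidefinite program with value $\gamma^\star$, and for every $\gamma>\gamma^\star$ a controller with ratio $1+\gamma$ that evaluates $\phi_t$ a fixed number of times per step. It is input-to-state stable (ISS) when $\phi_t(0)=0$ (Theorem~\ref{thm:general}).

We show that $1+\gamma^\star$ is the exact worst-case ratio in two settings. When $A=0$, $D=0$, $CB\ne0$, $F\neq0$ and a scalar Riccati iteration converges, no causal controller improves on it, even with all the $\phi_t$ known in advance (Theorem~\ref{thm:ball}). When $(A,B)$ is controllable and $\gamma^\star<\infty$, improving on it in high dimension takes exponentially many evaluations for controllers that can evaluate $\phi_t$ only at time $t$ (Theorem~\ref{thm:oracle}).

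For $x_{t+1}=f(x_t)+u_t+w_t$ with scalar cost weights, the controller $u_t=f(\beta x_t)-f(x_t)$ attains the optimal ratio, with $\beta$ given by a quadratic equation. Its tracking version is optimal for each single plant with symmetric Jacobian (Theorem~\ref{thm:full}). This gives the SLS coefficients in closed form, with a local guarantee under Taylor approximation and truncation (Corollary~\ref{cor:sls}).

\paragraph{Organization:} Section~\ref{sec:prelims} defines the problem. Section~\ref{sec:full} treats full actuation, and Section~\ref{sec:general} constructs the general controller. The lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:example} compares our design with feedback linearization.

\subsection{Related Work}
Nonlinear SLS gives parameterizations of stabilizing controllers \citep{ho,conger1,conger2,furieri}, but these works do not compare the cost with the nonlinear optimum. \citet{xu} bounds regret against a ball of system level responses for linear plants.

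Competitive control began with reductions to online optimization \citep{goelwierman,shi}. \citet{goelhassibi} and \citet{sabag} found the optimal ratio for linear systems, and our constant in Theorem~\ref{thm:full} is the one that \citet{sabag} obtain for a scalar linear plant. The closest nonlinear result is by \citet{pan}, who obtain dimension-free ratios for Lipschitz switching costs and apply them to fully actuated control. They allow delays and time-varying costs, which we do not, and their bounds are tight in order of growth. With a fixed quadratic cost and one step of delay, their algorithm has the form \eqref{eq:ctrl}, and the squared-distance potential in Section~\ref{sec:full} comes from this line of work. What Theorem~\ref{thm:full} adds is the tuning, the exact ratio, and optimality plant by plant. We know of no earlier exact competitive ratio for underactuated nonlinear systems.

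Our tools also have precedents. Formulas of the form $1+\lambda_{\max}(PS)$ appear in robust stabilization \citep{glover}. Our matrix inequalities have the structure of gain-scheduled synthesis \citep{packard,apkarian}, and controllers containing a copy of the plant nonlinearity were studied by \citet{chu} and \citet{petersen}, for stability and absolute performance. Hiding a solution in randomly rotated directions is a standard device for oracle lower bounds \citep{nemirovski,woodworth}.

\section{Preliminaries}\label{sec:prelims}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $|x|_P^2=\ip{x}{Px}$. The symbol $\norm{\cdot}$ denotes the operator norm of a matrix or the $\ell_2$ norm of a sequence. We first consider
\begin{equation}\label{eq:full}
x_{t+1}=f(x_t)+u_t+w_t,\qquad J_N=\sum_{t=0}^N \big(q|x_t-r_t|^2+|u_t|^2\big),
\end{equation}
with $x_t,u_t,w_t\in\R^n$, a reference $r_t\in\R^n$, and $q>0$.
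\begin{assumption}\label{as:lip}
The map $f$ is $L$-Lipschitz with $L>0$. The sequences $w$ and $r$ are arbitrary.
\end{assumption}
A \emph{causal} controller chooses $u_t$ from $x_0,\dots,x_t$ and $r_0,\dots,r_t$, and may be randomized. A \emph{competitor} is any trajectory $(x',u')$ of the same system with the same $x_0$ and $w$. We denote its cost by $J_N'$ and the least such cost by $J_N^\star$. A controller is \emph{$\rho$-competitive} if $\E J_N\le\rho J_N^\star$ for all $N$, $x_0$, $w$ and $r$. Our controllers are deterministic and do not use $N$. Our lower bounds allow the controller to know $N$.

The substitution $x_t\mapsto x_t-r_t$ removes the reference. It replaces $f$ by $f_t=f(r_t+\cdot)$, which is known at time $t$, and $w_t$ by $w_t-r_{t+1}$. We therefore prove upper bounds with $r=0$ and time-varying dynamics.

\subsection{Polynomial SLS Controller}
Let $\hat f(x)=\sum_{j=1}^kH_jx^{\otimes j}$ be a polynomial model, and suppose that $x_t$ is a polynomial in $w_{t-1},\dots,w_{t-T}$. The finite impulse response (FIR) controller of \citet{conger1} expands $\hat f(x_t)$ into monomials in these disturbances. It cancels every monomial that contains $w_{t-T}$, and a fraction $\alpha\in[0,1]$ of each other monomial. The fractions are the design variables. We keep monomials that come from different $H_j$ separate.

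\section{Partial Cancellation of Nonlinear Dynamics}\label{sec:full}
Let $\theta$ be the positive root of the first equation below, and set
\begin{equation}\label{eq:theta}
\theta=q+\frac{L^2\theta}{1+\theta},\qquad \beta=\frac1{1+\theta},\qquad \rho_L=1+\frac{\theta^2}{q}.
\end{equation}
The controller shrinks the argument of the nonlinearity:
\begin{equation}\label{eq:ctrl}
u_t=f\big(r_t+\beta(x_t-r_t)\big)-f(x_t).
\end{equation}

\begin{theorem}\label{thm:full}
Under Assumption~\ref{as:lip} the following hold.
\begin{enumerate}
\item[(i)] The closed loop \eqref{eq:full}, \eqref{eq:ctrl} is a contraction with factor $\beta L<1$. In particular it is ISS when $f(0)=0$ and $r=0$.
\item[(ii)] The controller \eqref{eq:ctrl} is $\rho_L$-competitive.
\item[(iii)] Suppose that $L$ is the least Lipschitz constant of $f$ and that the Jacobian of $f$ is symmetric almost everywhere. Then no causal controller for this $f$ is $\rho$-competitive with $\rho<\rho_L$.
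\end{enumerate}
\end{theorem}
Part (iii) covers every scalar plant and every gradient map. For these plants, the value of knowing the future depends on the nonlinearity only through $L$. As control becomes expensive ($q\to0$), the ratio $\rho_L$ tends to $1$ if $L<1$, tends to $2$ if $L=1$, and grows like $(L^2-1)^2/q$ if $L>1$. We prove (iii) in Section~\ref{sec:known}.

\begin{proof}[Proof of (i) and (ii)]
Remove the reference, so that $x_{t+1}=f_t(\beta x_t)+w_t$. By \eqref{eq:theta}, $\beta L^2=1-q/\theta<1$, so $(\beta L)^2<1$. This proves (i).

Put $\kappa=q/\theta$. Then $\kappa/(\kappa+q)=\beta$ and $1/\kappa=1+L^2/(\kappa+q)$. Every competitor satisfies
\[
x'_{t+1}-x_{t+1}=f_t(x_t')-f_t(\beta x_t)+u_t'.
\]
Using the Lipschitz bound and Cauchy--Schwarz, and then expanding the square,
\begin{align*}
\kappa|x'_{t+1}-x_{t+1}|^2&\le(\kappa+q)|x_t'-\beta x_t|^2+|u_t'|^2\\
&=\kappa|x_t'-x_t|^2+q|x_t'|^2+|u_t'|^2-q\beta|x_t|^2.
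\end{align*}
Summing from $x_0'=x_0$ gives
\begin{equation}\label{eq:lowopt}
q\beta\sum_{t=0}^N|x_t|^2\le J_N'.
\end{equation}
On the other hand $|u_t|\le L(1-\beta)|x_t|$, and \eqref{eq:theta} gives
\begin{equation}\label{eq:stage}
q+L^2(1-\beta)^2=\beta(q+\theta^2)=\rho_L\,q\beta.
\end{equation}
Hence $J_N\le\rho_LJ_N'$.
\end{proof}

\subsection{Cost Guarantee Under Polynomial Approximation}
We now write the controller in FIR form, using only the model $\hat f$. Take $x_0=0$ and $r=0$. Let $\hat w_t=x_{t+1}-\hat f(x_t)-u_t$, with $\hat w_t=0$ for $t<0$, and for $T\ge1$ set
\begin{equation}\label{eq:fir}
\Psi_t^0=0,\qquad \Psi^{m+1}_{t+1}=\hat f(\beta\Psi_t^m)+\hat w_t,\qquad u_t=\hat f(\beta\Psi_t^{T-1})-\hat f(\Psi_t^T).
\end{equation}
By induction $x_t=\Psi^T_t$. Setting $\hat w_{t-T}=0$ turns $\Psi_t^T$ into $\Psi_t^{T-1}$. Thus \eqref{eq:fir} is the polynomial SLS controller in which the monomials from $H_j$ have the coefficient
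\[
\alpha_j=1-\beta^j.
\]

\begin{corollary}\label{cor:sls}
Let $f(0)=0$. On the ball $|x|\le h$, let $f$ and $\hat f$ be $L$-Lipschitz and let $f-\hat f$ be $\epsilon_k$-Lipschitz. Put $\lambda=\beta L$ and suppose $|w_t|\le W$, where $0<W\le(1-\lambda-\epsilon_k)h$. Then \eqref{eq:fir} keeps $|x_t|\le W/(1-\lambda-\epsilon_k)$. If also $\epsilon:=\epsilon_k+2\lambda^T/(1-\lambda^T)<\sqrt{q\beta}$, then
\[
J_N\le\left(\frac{\sqrt{\rho_Lq\beta}+\epsilon}{\sqrt{q\beta}-\epsilon}\right)^2J_N'
\]
for every competitor that stays in the ball.
\end{corollary}
If $\hat f$ is the Taylor polynomial and the partial derivatives of $f$ of order $k+1$ are bounded by $M$, then $\epsilon_k\le nM(\sqrt n\,h)^k/k!$. The factor tends to $\rho_L$ as $\epsilon_k\to0$ and $T\to\infty$, and no training is involved.

\begin{proof}
Let $h'=W/(1-\lambda-\epsilon_k)\le h$. If $|\Psi_t^m|\le h'$ for all $m$, then $|\hat w_t|\le W+\epsilon_kh'=(1-\lambda)h'$, so $|\Psi_{t+1}^m|\le h'$ for all $m$. This gives the state bound. The recursion also gives $|\Psi_t^T-\Psi_t^{T-1}|\le\lambda^{T-1}|\hat w_{t-T}|$. Hence $u_t=f(\beta x_t)-f(x_t)+e_t$, with
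\[
|e_t|\le\epsilon_k|x_t|+\lambda^T|\hat w_{t-T}|,\qquad
|\hat w_t|\le|x_{t+1}|+\lambda|x_t|+\lambda^T|\hat w_{t-T}|.
\]
Use the second bound for $t<N$ in the first to get $\norm{e}\le\epsilon\norm{x}$ on $0\le t\le N$. The proof of \eqref{eq:lowopt}, with $u'-e$ in place of $u'$, gives $\sqrt{q\beta}\norm{x}\le\sqrt{J_N'}+\epsilon\norm{x}$. Finally, \eqref{eq:stage} gives $\sqrt{J_N}\le(\sqrt{\rho_Lq\beta}+\epsilon)\norm{x}$.
\end{proof}

\section{Optimizing the Controller for General Actuation}\label{sec:general}
We now drop full actuation and consider
\begin{equation}\label{eq:lure}
x_{t+1}=Ax_t+Bu_t+F\phi_t(Cx_t+Du_t)+w_t,\qquad J_N=\sum_{t=0}^N\big(|x_t|^2+|u_t|^2\big).
\end{equation}
Positive definite cost weights reduce to this form by a change of coordinates, and references are absorbed in $\phi_t$ and $w_t$ as before. We allow every signal to be a matrix with $d$ columns, on which $A,B,C,D,F$ act from the left. The case $d=1$ is the usual one. A larger $d$ describes $d$ identical axes or agents coupled through the nonlinearity.
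\begin{assumption}\label{as:lure}
Each $\phi_t$ is $1$-Lipschitz in the Frobenius norm and can be evaluated at time $t$, before $u_t$ is chosen.
\end{assumption}
For a symmetric matrix $P$ and a scalar $\tau$, define the quadratic form
\[
\cS_{P,\tau}(x,u,p)=|Ax+Bu+Fp|_P^2-|x|_P^2+\tau\big(|Cx+Du|^2-|p|^2\big).
\]
Let $\gamma^\star\in[0,\infty]$ be the infimum of the $\gamma>0$ for which there are $P,Y,\tau,\sigma$ with
\begin{align}
\min_u\big\{\cS_{P,\tau}(x,u,p)+|x|^2+|u|^2\big\}&<0&&\text{for all }(x,p)\ne0,\label{eq:F}\\
\cS_{Y,\sigma}(x,u,p)-\gamma\big(|x|^2+|u|^2\big)&<0&&\text{for all }(x,u,p)\ne0,\label{eq:P}\\
0\prec P\prec Y,\qquad 0<\tau&<\sigma.\label{eq:C}
\end{align}
Inequality \eqref{eq:F} bounds the cost of closing a gap between two trajectories, and \eqref{eq:P} bounds how cheaply a competitor can open one. Since \eqref{eq:P} can be met with $Y$ large, then $\sigma$ large, then $\gamma$ large, $\gamma^\star$ is finite exactly when \eqref{eq:F} has a solution with $P\succ0$ and $\tau>0$.

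These conditions do not depend on $d$, and they are convex after a change of variables. Inequality \eqref{eq:F} says that $(x,p)\mapsto(Ax+Fp,Cx,x,0)$, taken modulo the vectors $(Bu,Du,0,u)$, is a strict contraction from the weights $(P,\tau I)$ to the weights $(P,\tau I,I,I)$. Passing to the adjoint, with $V=P^{-1}$ and $\omega=1/\tau$, it is equivalent to
\begin{equation}\label{eq:Fdual}
|A^\top\lambda+C^\top a+b|_V^2-|\lambda|_V^2+\omega\big(|F^\top\lambda|^2-|a|^2\big)<|b|^2+|B^\top\lambda+D^\top a|^2
\end{equation}
for all $(\lambda,a,b)\ne0$. Condition \eqref{eq:C} becomes
\begin{equation}\label{eq:Cdual}
\begin{pmatrix}Y&-I\\-I&V\end{pmatrix}\succ0,\qquad\begin{pmatrix}\sigma&-1\\-1&\omega\end{pmatrix}\succ0.
\end{equation}
So $\gamma^\star$ is the value of one semidefinite program in $(\gamma,Y,\sigma,V,\omega)$.

\begin{theorem}\label{thm:general}
For every $\gamma>\gamma^\star$ there is a causal controller that is $(1+\gamma)$-competitive for \eqref{eq:lure} whenever Assumption~\ref{as:lure} holds. It has one internal state, of the same size as $x_t$. At time $t$ it evaluates only $\phi_t$, a number of times that is independent of $d$, $t$ and the nonlinearity. If $\phi_t(0)=0$ for all $t$, the closed loop is ISS.
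\end{theorem}
The controller never solves the nonconvex problem that defines $J_N^\star$. It keeps a guess $c_t$ of the competitor's state and evaluates $\phi_t$ at a guess $\eta_t$ of the competitor's argument. A saddle point selects guesses that work against all competitors at once.

\begin{proof}
Fix a solution of \eqref{eq:F}--\eqref{eq:C}, and put $Z=Y-P\succ0$ and $\nu=\sigma-\tau>0$.

\emph{Step 1: a quadratic game.} For data $y=(x,c,p,\hat p)$, a decision $k=(u,z,\eta)$ and a competitor move $\zeta=(x',u',p')$, let
\begin{align*}
\cD(y,k,\zeta)={}&\frac{\gamma}{1+\gamma}\big(|x|^2+|u|^2\big)-\gamma\big(|x'|^2+|u'|^2\big)+\cS_{P,\tau}(x-x',u-u',p-p')\\
&+|z-Ax'-Bu'-Fp'|_Z^2-|c-x'|_Z^2+\nu\big(|\eta-Cx'-Du'|^2-|\hat p-p'|^2\big).
\end{align*}
The part of $\cD$ that is quadratic in $k$ is positive definite. The part that is quadratic in $\zeta$ is the left side of \eqref{eq:P}, which is negative definite. Hence there is a unique saddle point, and it is linear in $y$. Write $k(y)$ for its decision and $\mathcal M(y,k)=\max_\zeta\cD$. Then $k(y)$ minimizes $\mathcal M(y,\cdot)$, with value $\max_\zeta\min_k\cD$. The form $\cD$ is a sum over columns, so neither $k(\cdot)$ nor the constants below depend on $d$.

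For fixed $\zeta$, choose $z=Ax'+Bu'+Fp'$ and $\eta=Cx'+Du'$, and let $u-u'$ be the minimizer in \eqref{eq:F} at $(x-x',p-p')$. Apply the identity
\[
\frac{\gamma}{1+\gamma}|x|^2-\gamma|x'|^2=|x-x'|^2-(1+\gamma)\Big|x'-\frac{x}{1+\gamma}\Big|^2
\]
to the states and to the inputs. By \eqref{eq:F} there is $\epsilon_0>0$ with
\[
\min_k\cD\le-\epsilon_0\big(|x-x'|^2+|p-p'|^2\big)-\Big|x'-\frac{x}{1+\gamma}\Big|^2-|c-x'|_Z^2-\nu|\hat p-p'|^2.
\]
Each of $x$, $c$ and $p-\hat p$ is a linear combination of the five vectors on the right. So for some $\epsilon>0$,
\begin{equation}\label{eq:value}
\mathcal M(y,k(y))\le-2\epsilon\big(|x|^2+|c|^2+|p-\hat p|^2\big).
\end{equation}

\emph{Step 2: making the data consistent.} We need $p=\phi_t(Cx+Du)$ and $\hat p=\phi_t(\eta)$, while $u$ and $\eta$ depend on $p$ and $\hat p$. Adding a vector $s$ to $p,\hat p,p'$ and $Fs$ to $z$ leaves $\cD$ unchanged. Hence $u(y)$ and $\eta(y)$ depend only on $(x,c,p-\hat p)$. For $y=(0,0,p,\hat p)\neq0$ we claim that
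\[
\tau|Du(y)|^2+\nu|\eta(y)|^2<\tau|p|^2+\nu|\hat p|^2.
\]
If $p\ne\hat p$, this follows from \eqref{eq:value} by taking $\zeta=0$. If $p=\hat p$, the left side is zero. It follows that, for fixed $(x,c)$, the map
\begin{equation}\label{eq:iter}
(p,\hat p)\mapsto\big(\phi_t(Cx+Du(y)),\ \phi_t(\eta(y))\big)
\end{equation}
is a contraction in the norm $(\tau|p|^2+\nu|\hat p|^2)^{1/2}$, with a factor $\varrho<1$ independent of $d$ and $\phi_t$.

Set $c_0=x_0$. At time $t$ the controller starts from $y^0=(x_t,c_t,\phi_t(0),\phi_t(0))$ and iterates \eqref{eq:iter} to get $y^1,\dots,y^{m+1}$. It takes $(u_t,z_t,\eta_t)=k(y^m)$ and applies $u_t$. After observing $x_{t+1}$, it recovers $w_t$ from \eqref{eq:lure} and sets $c_{t+1}=z_t+w_t$. By construction,
\[
y^{m+1}=\big(x_t,\ c_t,\ \phi_t(Cx_t+Du_t),\ \phi_t(\eta_t)\big).
\]
Since $u(y^0)$ and $\eta(y^0)$ are linear in $(x_t,c_t)$, we have $|y^{m+1}-y^m|\le K\varrho^m(|x_t|+|c_t|)$ for a constant $K$. The quadratic function $\mathcal M(y^{m+1},\cdot)$ exceeds its minimum at $k(y^m)$ by at most a constant times $|y^{m+1}-y^m|^2$. So \eqref{eq:value} gives, for a fixed large $m$,
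\begin{equation}\label{eq:diss}
\cD\big(y^{m+1},k(y^m),\zeta\big)\le-\epsilon\big(|x_t|^2+|c_t|^2\big)\quad\text{for all }\zeta.
\end{equation}

\emph{Step 3: summation.} Given a competitor, take $\zeta=(x_t',u_t',\phi_t(Cx_t'+Du_t'))$ in \eqref{eq:diss}. The terms multiplied by $\tau$ and $\nu$ are nonnegative by Assumption~\ref{as:lure}. With $\Phi_t=|x_t-x_t'|_P^2+|c_t-x_t'|_Z^2$, what remains is
\[
\frac{\gamma}{1+\gamma}\big(|x_t|^2+|u_t|^2\big)+\Phi_{t+1}\le\gamma\big(|x_t'|^2+|u_t'|^2\big)+\Phi_t.
\]
Since $\Phi_0=0$, summation gives $J_N\le(1+\gamma)J_N'$. If $\phi_t(0)=0$, taking $\zeta=0$ instead gives
\[
|x_{t+1}-w_t|_P^2+|c_{t+1}-w_t|_Z^2\le|x_t|_P^2+|c_t|_Z^2-\epsilon\big(|x_t|^2+|c_t|^2\big).
\]
Thus a fixed norm of $(x_t,c_t)$ contracts at each step before $w_t$ is added, which proves ISS.
\end{proof}

\section{Limits on Performance}\label{sec:lower}
Both lower bounds use a competitor that moves before the controller can tell in which direction. A costate then measures what it costs the controller to catch up.

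\subsection{Known Dynamics}\label{sec:known}
Let $A=0$ and $D=0$, so that the drift $F\phi_t(Cx)$ ranges over a weighted Lipschitz ball. Starting from $s_0=\tau_0=0$, define
\begin{equation}\label{eq:ric}
\begin{aligned}
S_i&=s_iFF^\top+BB^\top,& s_{i+1}&=\norm{CS_i(I+S_i)^{-1}C^\top},\\
P_i&=\tau_iC^\top C+I,& \tau_{i+1}&=\norm{F^\top(P_i^{-1}+BB^\top)^{-1}F}.
\end{aligned}
\end{equation}
Both scalar sequences are nondecreasing. The sequence $s_i$ is always bounded, and $\tau_i$ is bounded, for example, under full actuation. We mark limits with the subscript $\infty$.

\begin{theorem}\label{thm:ball}
Let $A=0$, $D=0$, $CB\ne0$, $F\ne0$ and $\tau_\infty<\infty$. Then $\gamma^\star=\lambda_{\max}(P_\infty S_\infty)$. For every $d$ and every $\rho<1+\gamma^\star$, there is a sequence of linear $1$-Lipschitz maps $\phi_t$ for which no causal controller is $\rho$-competitive, even one that knows the whole sequence.
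\end{theorem}
On a Lipschitz ball, nonlinear plants are therefore no harder in the worst case than linear time-varying ones. This holds although the benchmark may exploit every fold of the nonlinearity. We start with a bound for linear systems.

\begin{lemma}\label{lem:two}
Consider $x_{t+1}=A_tx_t+Bu_t+w_t$ with $x_0=0$ and the cost in \eqref{eq:lure}. Let $1\le k\le N$ and suppose that
\[
\delta_0=0,\quad\delta_{t+1}=A_t\delta_t+Bv_t\ \ (0\le t<k),\qquad
\lambda_N=0,\quad\lambda_{t-1}=A_t^\top\lambda_t+b_t\ \ (k\le t\le N).
\]
Put $E_-=\sum_{t<k}(|\delta_t|^2+|v_t|^2)$ and $E_+=\sum_{t=k}^N(|b_t|^2+|B^\top\lambda_t|^2)$, and assume $\Gamma=\ip{\lambda_{k-1}}{\delta_k}>0$. Then every causal controller has competitive ratio at least $1+\Gamma^2/(E_-E_+)$. The bound holds up to $o(1)$ if each $A_t$ is replaced by maps that converge to it locally uniformly.
\end{lemma}
\begin{proof}
Let $\kappa=E_-/\Gamma$. For each sign, let $(x_t',u_t')=\mp(\delta_t,v_t)$ for $t<k$ and $(x_t',u_t')=\pm\kappa(b_t,-B^\top\lambda_t)$ for $t\ge k$. Define $w$ so that this is a trajectory. Its cost is $E_-+\kappa^2E_+$, and $w_t=0$ for $t<k-1$.

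Fix the controller's random seed. Then $y=A_{k-1}x_{k-1}+Bu_{k-1}$ does not depend on the sign, and $x_k-x_k'=y\pm\delta_k$. Telescoping $\ip{\lambda_{t-1}}{x_t-x_t'}$ gives
\[
\sum_{t=k}^N\big(\ip{b_t}{x_t}-\ip{B^\top\lambda_t}{u_t}\big)=\ip{\lambda_{k-1}}{y}\pm(\Gamma+\kappa E_+).
\]
By Cauchy--Schwarz, the average of $J_N$ over the two signs is at least $(\Gamma+\kappa E_+)^2/E_+$. The first claim follows from
\begin{equation}\label{eq:ratio}
\frac{(\Gamma+\kappa E_+)^2/E_+}{E_-+\kappa^2E_+}=1+\frac{\Gamma^2}{E_-E_+}.
\end{equation}
For the second claim keep the same $w$ and $u'$. The competitor's cost changes by $o(1)$. If $J_N>2(\Gamma+\kappa E_+)^2/E_+$ for one sign, the bound on the average is immediate. Otherwise both runs stay in a fixed bounded set, and the telescoped identity holds up to $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
\emph{Upper bound on $\gamma^\star$.} The hypotheses give $s_\infty>0$ and $\tau_\infty>0$. Fix $c>1$, and put $s=cs_\infty$ and $\tau=c\tau_\infty$. There is $c'\in[1,c)$ with
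\[
cS_\infty(I+cS_\infty)^{-1}\preceq c'S_\infty(I+S_\infty)^{-1},\qquad \tau C^\top C+I\preceq c'P_\infty.
\]
Also $sFF^\top+BB^\top\preceq cS_\infty$. So for small $\epsilon>0$, the matrices $S=sFF^\top+BB^\top+\epsilon I$ and $P=\tau C^\top C+(1+\epsilon)I$ satisfy
\[
\norm{C(S^{-1}+I)^{-1}C^\top}<s,\qquad\norm{F^\top(P^{-1}+BB^\top)^{-1}F}<\tau.
\]
When $A=0$ and $D=0$, the variable $x$ decouples from $(u,p)$ in \eqref{eq:F} and \eqref{eq:P}. The last display and the definitions of $S$ and $P$ then give both inequalities, with $Y=\gamma S^{-1}$ and $\sigma=\gamma/s$. Condition \eqref{eq:C} holds if $\gamma>\max\{\lambda_{\max}(PS),\tau s\}$. Now let $\epsilon\to0$ and $c\to1$. Since
\[
\tau_\infty s_\infty\le\tau_\infty\norm{CS_\infty C^\top}\le\lambda_{\max}(P_\infty S_\infty),
\]
we obtain $\gamma^\star\le\lambda_{\max}(P_\infty S_\infty)$.

\emph{Lower bound.} We use $\phi_t(y)=\Delta_ty$ with $\norm{\Delta_t}\le1$, and signals supported on one column. Thus $A_t=F\Delta_tC$. We claim that for every $y$ there are $\Delta_t$ and $v_t$ with $\delta_{i+1}=S_i^{1/2}y$ and $E_-\le|y|^2$, where $k=i+1$.

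For $i=0$ this holds because $S_0=BB^\top$. For the induction step, write
\[
S_{i+1}^{1/2}y=\sqrt{s_{i+1}}\,Fa+Bv,\qquad |a|^2+|v|^2\le|y|^2.
\]
By \eqref{eq:ric}, $s_{i+1}$ is the maximum of $|CS_i^{1/2}y'|^2$ subject to $|y'|^2+|S_i^{1/2}y'|^2\le1$. So there is $\delta=S_i^{1/2}y'$ with $|y'|^2+|\delta|^2\le|a|^2$ and $|C\delta|=\sqrt{s_{i+1}}|a|$. Reach $\delta_{i+1}=\delta$ by the induction hypothesis. Then apply the input $v$ and a matrix of norm at most one that sends $C\delta$ to $\sqrt{s_{i+1}}\,a$. This proves the claim.

The same induction applies backward in time to $\lambda_{t-1}=C^\top\Delta_t^\top F^\top\lambda_t+b_t$. Here $(F,B,C)$ becomes $(C^\top,I,F^\top)$ and the penalty $|\delta|^2$ becomes $|B^\top\lambda|^2$, which gives the second line of \eqref{eq:ric}. With $N=2i+1$, it reaches any $\lambda_{k-1}=P_i^{1/2}\tilde y$ with $E_+\le|\tilde y|^2$, and uses only the $\Delta_t$ with $t\ge k$.

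Choose unit vectors $y$ and $\tilde y$ with $\Gamma=\|P_i^{1/2}S_i^{1/2}\|$. Lemma~\ref{lem:two} bounds the ratio below by $1+\lambda_{\max}(P_iS_i)$. Letting $i\to\infty$ and comparing with Theorem~\ref{thm:general} proves both statements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}(iii)]
Since $L$ is the essential supremum of the norm of the Jacobian, there is a point of differentiability $\bar x$ at which the Jacobian $A_0$ is symmetric and has an eigenvalue $\ell$ with $|\ell|$ as close to $L$ as we like. Take $x_0=r_t=\bar x$, and include the constant $\bar x-f(\bar x)$ in $w_t$. In the variables $\sqrt q(x-\bar x)/\epsilon$ and $u/\epsilon$, the cost is $\epsilon^2$ times the cost in \eqref{eq:lure}. The input matrix is $\sqrt q\,I$, and the drift converges locally uniformly to $A_0$ as $\epsilon\to0$.

Run the preceding construction for the scalars $B=\sqrt q$, $C=1$, $F=\ell$. Choosing the sign of $y'$ at each step lets us take every $\Delta_t=1$. Multiplying the resulting sequences by a unit eigenvector for $\ell$ gives sequences as in Lemma~\ref{lem:two}, with $A_t=A_0=A_0^\top$. In \eqref{eq:ric} we have $qP_i=S_i$ and $S_{i+1}=q+\ell^2S_i/(1+S_i)$. Hence $1+P_iS_i\to\rho_{|\ell|}$. The lemma and the continuity of $\rho_L$ in $L$ finish the proof.
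\end{proof}

\subsection{Dynamics Known Through Evaluations}
For general $A$ and $D$ we restrict the controller's access to the model. An \emph{evaluation controller} is a causal, possibly randomized controller that knows $A,B,C,D,F$. Apart from the observed states, it learns about $\phi_t$ only by evaluating it at time $t$, at adaptively chosen points. Its memory and computation are unlimited. The controller of Theorem~\ref{thm:general} is of this kind.

\begin{theorem}\label{thm:oracle}
Let $(A,B)$ be controllable and $1\le\rho<1+\gamma^\star<\infty$. There are $c>0$ and $d_0$ such that, for $d\ge d_0$, no evaluation controller with at most $e^{cd}$ evaluations per step is $\rho$-competitive for all nonlinearities satisfying Assumption~\ref{as:lure}.
\end{theorem}
Together with Theorem~\ref{thm:general}, this is a sharp threshold. Every ratio above $1+\gamma^\star$ needs only a constant number of evaluations, and every ratio below it needs at least exponentially many. The proof turns a dual solution of the semidefinite program into a nonlinear plant. It uses three standard facts.
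\begin{enumerate}
\item[(a)] If $M_0+\sum_iy_iM_i\succ0$ has no solution $y$, there is a nonzero $X\succeq0$ with $\ip{M_0}{X}\le0$ and $\ip{M_i}{X}=0$ for $i\ge1$ \citep{bala}.
\item[(b)] A $1$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a $1$-Lipschitz extension to the whole space \citep{kirszbraun}.
\item[(c)] If $X$ is uniform on the unit sphere of $\R^m$ and $|y|\le1$, then $\Pr(|\ip{X}{y}|>\epsilon)\le2e^{-m\epsilon^2/2}$ \citep{ball}.
\end{enumerate}

\begin{proof}
\emph{Step 1: the dual solution.} Fix $\gamma\in(\rho-1,\gamma^\star)$. Then \eqref{eq:P}, \eqref{eq:Fdual} and \eqref{eq:Cdual} are infeasible in $(Y,\sigma,V,\omega)$. Read the four diagonal blocks of the matrix in (a) as the covariances of centered Gaussian vectors $(\delta,v,p)$, $(\lambda,a,b)$, $(\xi,\mu)$ and of a pair of scalars. Let $\varsigma_-$ and $\varsigma_+$ be the standard deviations of these scalars. Put
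\[
\delta^+=A\delta+Bv+Fp,\qquad\chi=A^\top\lambda+C^\top a+b,\qquad g=-B^\top\lambda-D^\top a.
\]
The coefficients of $Y,\sigma,V,\omega$ give
\begin{equation}\label{eq:cert}
\begin{aligned}
\Cov\delta^+&=\Cov\delta+\Cov\xi,&\E|C\delta+Dv|^2&=\E|p|^2+\varsigma_-^2,\\
\Cov\chi&=\Cov\lambda+\Cov\mu,&\E|F^\top\lambda|^2&=\E|a|^2+\varsigma_+^2.
\end{aligned}
\end{equation}
The constant term, with Cauchy--Schwarz for the scalar pair, gives $\gamma E_-+E_+\le2\Gamma$, where
\[
E_-=\E\big(|\delta|^2+|v|^2\big),\qquad E_+=\E\big(|b|^2+|g|^2\big),\qquad\Gamma=\E\ip{\xi}{\mu}+\varsigma_-\varsigma_+.
\]

We check that $E_-$ and $E_+$ are positive. If $E_-=0$, then \eqref{eq:cert} forces $\delta,v,p,\xi,\varsigma_-$ to vanish, so $\Gamma=0$ and $E_+=0$. Suppose next that $E_+=0$. Since $\gamma^\star<\infty$, \eqref{eq:Fdual} holds for some $V\succ0$ and $\omega>0$. The expectation of its left side is $\E|\mu|_V^2+\omega\varsigma_+^2\ge0$, and that of its right side is zero. So $\lambda,a,b,\mu,\varsigma_+$ vanish, which gives $\Gamma=0$ and $E_-=0$. In either case all four blocks vanish, contrary to (a). Therefore $E_\pm>0$ and $\Gamma^2\ge\gamma E_-E_+$, with $\Gamma>0$.

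\emph{Step 2: stationary sequences.} Fix $N$. Let $\delta_0$ and $\chi_0$ be independent copies of $\delta$ and $\chi$. For $t=0,\dots,N$, make the following draws with fresh Gaussian noise.
\begin{itemize}
\item Draw $(\lambda_t,a_t,b_t)$ from the law of $(\lambda,a,b)$ given $\chi=\chi_t$.
\item Draw $(v_t,p_t)$ from the law of $(v,p)$ given $\delta=\delta_t$.
\item Draw $(\delta_{t+1},\xi_{t+1},\mu_{t+1})$ from the law of $(\delta,\xi,\mu)$, with $\delta$ independent of $(\xi,\mu)$, given $\delta+\xi=A\delta_t+Bv_t+Fp_t$. Set $\chi_{t+1}=\lambda_t+\mu_{t+1}$.
\end{itemize}
Let $\cV_t$ be the span of the coordinates of all $\lambda_s,a_s,b_s,\xi_s,\mu_s$ with $s\le t$. By induction, $\delta_t$ is independent of $\cV_t$. Indeed, if this holds at time $t$, then $(\delta_t,v_t,p_t,\delta_{t+1},\xi_{t+1},\mu_{t+1})$ is independent of $\cV_t$. By \eqref{eq:cert}, $\delta_{t+1}$ is independent of $(\xi_{t+1},\mu_{t+1})$, and hence of $\cV_{t+1}$. The same induction shows that all these vectors keep the laws from Step~1.

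The scalar random variables above span a space of finite dimension $d_1$. Embed it isometrically in $\R^d$, for $d>d_1$. Each random vector becomes a deterministic matrix with $d$ columns, and expected inner products become Frobenius inner products. The rows of $\delta_t,v_t,p_t,\xi_{t+1},\mu_{t+1}$ are orthogonal to $\cV_t$.

\emph{Step 3: the plant.} Let $\kappa=E_-/\Gamma$ and $g_t=-B^\top\lambda_t-D^\top a_t$. Define
\begin{gather*}
(\bar x_t,\bar u_t)=\kappa(b_t,g_t),\qquad\bar y_t=C\bar x_t+D\bar u_t,\qquad\tilde y_t=C\delta_t+Dv_t,\\
\psi_t(y)=\big(\ip{a_t}{y-\bar y_t}+\varsigma_-\varsigma_+\big)\frac{F^\top\lambda_t}{|F^\top\lambda_t|^2}.
\end{gather*}
If $F^\top\lambda_t=0$, then $a_t=0$ and $\varsigma_+=0$, and we set $\psi_t=0$. By \eqref{eq:cert} and Cauchy--Schwarz, $\psi_t$ is $1$-Lipschitz and $|\psi_t(y)|^2\le|y-\bar y_t|^2+\varsigma_-^2$.

Fix $\epsilon\in(0,1)$ and let $\mathcal K_t$ be the cone of all $y$ with $|\ip{y-\bar y_t}{\tilde y_t}|\le\epsilon|y-\bar y_t||\tilde y_t|$. Since $|\tilde y_t|^2=|p_t|^2+\varsigma_-^2$ and $p_t\perp\psi_t(y)$, every $y\in\mathcal K_t$ satisfies
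\[
|y-(\bar y_t-\tilde y_t)|^2\ge(1-\epsilon)\big(|y-\bar y_t|^2+|\tilde y_t|^2\big)\ge(1-\epsilon)|\psi_t(y)+p_t|^2.
\]
By (b), there is a $1$-Lipschitz map $\phi_t$ with
\[
\phi_t=(1-\epsilon)\psi_t\ \text{ on }\mathcal K_t,\qquad\phi_t(\bar y_t-\tilde y_t)=-(1-\epsilon)p_t.
\]
For $0\le t<N$ take the disturbance
\[
w_t=\bar x_{t+1}-A\bar x_t-B\bar u_t+\xi_{t+1},
\]
whose rows lie in $\cV_{t+1}$. We start the system from zero at time $-n$, where $n$ is the order of $A$. For $t<0$ we set $\phi_t=0$ and $w_t=0$, except that $w_{-1}=\bar x_0$. Let $J$ and $J^\star$ be the costs over $-n\le t\le N$.

By controllability, a competitor can reach $x_0'=\bar x_0-\delta_0$ at a cost independent of $N$ and $d$. It then applies $u_t'=\bar u_t-v_t$. The sequence $\bar x_t-\delta_t$ satisfies the dynamics up to the error $\epsilon Fp_t$ at each step, and its stage cost is $E_-+\kappa^2E_+$. By Lipschitz continuity of the dynamics,
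\begin{equation}\label{eq:optup}
J^\star\le N(E_-+\kappa^2E_+)+K+K_N\epsilon.
\end{equation}
Here and below $K$ is independent of $N,\epsilon,d$, and $K_N$ is independent of $\epsilon,d$.

\emph{Step 4: hiding the competitor.} Rotate the rows of the whole instance by a uniformly random orthogonal map of $\R^d$, and keep the same notation. This does not change $J^\star$. Consider the \emph{ideal run}, in which $\phi_t$ is replaced by $(1-\epsilon)\psi_t$ everywhere for $t\ge0$. With $e_t=x_t-\bar x_t$, this run satisfies
\[
e_{t+1}=o_t+\xi_{t+1},\qquad o_t=Ae_t+B(u_t-\bar u_t)+(1-\epsilon)F\psi_t(Cx_t+Du_t).
\]
The matrices $x_t,u_t,o_t$ and all points evaluated at time $t$ are determined by the controller's seed and the restriction of the rotation to $\cV_t$. Given these, each row of $\tilde y_t$ and of $\mu_{t+1}$ is uniform on a sphere in a space of dimension at least $d-d_1$.

Take $c=\epsilon^2/4$. Apply (c) to each row, then Cauchy--Schwarz and a union bound. With probability tending to one as $d\to\infty$, the following hold at all times $0\le t\le N$: every evaluated point lies in $\mathcal K_t$, so does $Cx_t+Du_t$, and $|\ip{\mu_{t+1}}{o_t}|\le\epsilon|\mu_{t+1}||o_t|$. On this event the true run coincides with the ideal run.

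\emph{Step 5: the controller's cost.} On the same event, expand $\ip{\chi_{t+1}}{e_{t+1}}=\ip{\lambda_t+\mu_{t+1}}{o_t+\xi_{t+1}}$. We have $\lambda_t\perp\xi_{t+1}$ and
\[
\ip{\lambda_t}{F\psi_t(Cx_t+Du_t)}=\ip{a_t}{Ce_t+D(u_t-\bar u_t)}+\varsigma_-\varsigma_+.
\]
Using $A^\top\lambda_t+C^\top a_t=\chi_t-b_t$, we obtain
\[
\ip{\chi_{t+1}}{e_{t+1}}-\ip{\chi_t}{e_t}\ge\Gamma+\kappa E_+-\ip{b_t}{x_t}-\ip{g_t}{u_t}-K\epsilon\big(1+|x_t|+|u_t|\big).
\]
Summing over $0\le t<N$ and applying Cauchy--Schwarz gives
\[
N(\Gamma+\kappa E_+)\le\sqrt{NE_+J}+K\big(1+\sqrt J\big)+K\epsilon\big(N+\sqrt{NJ}\big).
\]
Choose $N$ large, then $\epsilon$ small, then $d$ large. By \eqref{eq:optup} and \eqref{eq:ratio}, the resulting lower bound on $\E J/J^\star$ is as close as we like to
\[
1+\frac{\Gamma^2}{E_-E_+}\ge1+\gamma>\rho.
\]
These choices do not depend on the controller. The expectation includes the rotation, so some fixed rotation gives $\E J>\rho J^\star$.
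\end{proof}

\section{Example}\label{sec:example}
\subsection{Comparison with Feedback Linearization}
We return to \eqref{eq:full} with $n=1$, $x_0=0$ and $r=0$. We measure a deterministic design by its worst ratio over all $L$-Lipschitz maps with $f(0)=0$.

\begin{proposition}\label{prop:fbl}
(a) Full cancellation, $u_t=-f(x_t)$, has ratio $(q+L^2)\big(1+(1+L)^2/q\big)$.

(b) Every design $u_t=-f(x_t)+v_t$, in which the causal law for $v_t$ depends on $f$ only through its germ at the origin, has ratio at least $(q+L^2)/\theta$.

(c) If $L\ge1$, every design $u_t=-\alpha_tf(x_t)$ has ratio at least $q+(1+L)^2$, however the scalars $\alpha_t$ are chosen.
\end{proposition}
For $L\le1$, the bound in (b) is unbounded as $q\to0$, while $\rho_L$ stays bounded. For a concrete case take $L=1$ and $q=1/110$, so that $\theta=1/10$ and $\beta=10/11$.
\begin{center}
\begin{tabular}{lc}
\hline
Design & Worst-case ratio\\
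\hline
Full cancellation & about $445$\\
Feedback linearization with any outer loop as in (b) & more than $10$\\
One coefficient for all of $f$, however trained & more than $4$\\
The controller \eqref{eq:ctrl} & $2.1$\\
\hline
\end{tabular}
\end{center}
For $f(x)=\sin x$, the coefficients on the Taylor terms are $\alpha_1\approx0.09$, $\alpha_3\approx0.25$ and $\alpha_5\approx0.38$. The third row shows that one common coefficient cannot replace them over the whole class.

\begin{proof}
(a) Here $J_N\le(q+L^2)\norm{w}^2$, with the norm taken over $t<N$. Every competitor satisfies $\norm{w}\le(1+L)\norm{x'}+\norm{u'}$, so $\norm{w}^2\le(1+(1+L)^2/q)J_N'$. Both bounds are asymptotically tight for $f(x)=-Lx$, $w_t=1$, and the best constant competitor.

(b) The maps $f_\pm(x)=\pm L\max\{|x|-\epsilon,0\}$ have the same germ, so they produce the same states and the same $v_t$. Apply a single disturbance $w_0\in\{-1,1\}$, chosen so that $|x_1|\ge1$. For one of the two maps, $|u_1|\ge L(1-\epsilon)$, so $J_N\ge q+L^2(1-\epsilon)^2$. By \eqref{eq:stage}, the controller \eqref{eq:ctrl} costs at most $\beta(q+\theta^2)/(1-\beta^2L^2)=\theta$ on this instance. Let $\epsilon\to0$.

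(c) Take $f(x)=L(|x-1|-1)$ and $w_t=2$. Since $f(0)=f(2)=0$, the state stays at $2$ from time $1$ on, at cost $4q$ per step. A competitor can stay at $x'=2(1+L)/(q+(1+L)^2)\le1$, where $f(x')=-Lx'$. Its cost per step is $4q/(q+(1+L)^2)$.
\end{proof}

\subsection{Point Mass}
Consider $\ddot z=L\phi(z,\dot z)+u+w$ with $z\in\R^d$ and a $1$-Lipschitz force $\phi$. This is the form of the hovering example of \citet{conger2}, with gravity absorbed in $\phi$. An Euler step of length $\Delta$ gives \eqref{eq:lure} with
\[
A=\begin{pmatrix}1&\Delta\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0\\\Delta\end{pmatrix},\qquad F=LB,\qquad C=I,\qquad D=0.
\]
The input reaches only half of the state, so Section~\ref{sec:full} does not apply. To check \eqref{eq:F}, pick $K$ with $A_K=A+BK$ stable and substitute $u=Kx-Lp$. The inequality then holds for any $\tau>2L^2$ and any $P\succ0$ with
\[
P-A_K^\top PA_K\succ(1+\tau)I+2K^\top K.
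\]
So $\gamma^\star<\infty$ for every $L$, and $(A,B)$ is controllable. By Theorems~\ref{thm:general} and~\ref{thm:oracle}, a program in two $2\times2$ matrices and three scalars gives the best ratio that evaluation controllers with subexponential budgets can guarantee for all $d$.

\section{Conclusion and Outlook}\label{sec:conclusion}
One semidefinite program, when feasible, gives a controller that stays within a known factor of the clairvoyant nonlinear optimum. The factor is optimal over nondegenerate Lipschitz balls among all causal controllers. For controllable linear parts it is optimal in high dimension among evaluation controllers with subexponential budgets. Under full actuation and scalar weights, an optimal design is the partial cancellation $\alpha_j=1-\beta^j$.

Theorem~\ref{thm:oracle} uses time-varying nonlinearities and does not cover controllers that can evaluate past or future dynamics. We have not determined the optimal ratio of a general, fully known, time-invariant plant. Input constraints, and dynamics $f(x)+g(x)u$ that are not globally Lipschitz, also remain open.

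\end{document}
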